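# A SHORT PROOF OF THE EXACT MINIMUM WIDTH OF RELU NETWORKS FOR $k \ge 2d+2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why can a ReLU network with no more neurons per layer than outputs approximate every continuous map $[0,1]^d \to \mathbb{R}^k$ once $k \ge 2d+2$? The known proof approximates the target by a smooth embedding, extends the embedding to a diffeomorphism, and factors the diffeomorphism. We give a self-contained proof that needs none of these steps. The network is run as a shift register: in each of $k$ rounds, one old coordinate leaves and one coordinate of the target enters. A dimension count shows that the old coordinate can leave without loss of information. A minimal-counterexample argument, which also shortens the proof of the max–min density theorem of Hanin and Sellke, shows that the new one can enter. The result extends to GELU, SiLU, Softplus, and every other activation that emulates ReLU.

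## 1 INTRODUCTION

Depth can replace width in universal approximation, but only down to a threshold. For an activation $\sigma$, let $W_\sigma(d,k)$ be the smallest width at which networks of unrestricted depth are uniformly dense in the continuous maps $[0,1]^d \to \mathbb{R}^k$. Hanin & Sellke (2017) placed $W_{\mathrm{ReLU}}(d,k)$ between $d+1$ and $d+k$, and Hwang (2025) lowered the upper bound to $k+1$ for $k>2d$. Anonymous (2026) then proved

$$\boxed{W_{\mathrm{ReLU}}(d,k)=k \qquad (k\ge 2d+2).} \tag{1}$$

Their proof follows the diffeomorphism approach. The target is approximated by a smooth embedding (Hirsch, 1976), which is extended to a diffeomorphism of $\mathbb{R}^k$ (Palais, 1960). The diffeomorphism is factored into affine maps and maps that change a single coordinate (Teshima et al., 2020). Each factor is then imitated by the max–min construction of Hanin & Sellke (2017), applied along a direction parallel to no chord of the current image of the cube.

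We observe that the last of these steps is strong enough to do all the work. It can overwrite a coordinate with an arbitrary continuous function of the input, so it can write the coordinates of the target $f$ directly. Starting from $u(x)=(x,0)$, our network approximately performs the $k$ shifts

$$(u_1,\dots,u_k)\ \longrightarrow\ (u_2,\dots,u_k,f_1)\ \longrightarrow\ (u_3,\dots,u_k,f_1,f_2)\ \longrightarrow\ \cdots\ \longrightarrow\ (f_1,\dots,f_k).$$

Before a coordinate is discarded, tiny multiples of it are added to the other $k-1$. For almost every choice of multiples, those $k-1$ coordinates still determine $x$. The neuron that has been freed can therefore compute the next coordinate of $f$ from them.

**Contributions.** The identity (1) is due to Anonymous (2026). This paper simplifies its proof in two ways (Table 1).

1. The shift register removes the embedding, extension, and factorization theorems, and the target is never smoothed (Theorem 3).
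2. The max–min density theorem, the only substantial ingredient that remains, is proved by a single cut in a minimal counterexample, in all dimensions at once (Lemma 2).

The argument uses only linear algebra, compactness, and Zorn's lemma. No cited result is assumed.

Table 1: Ingredients of the two proofs of (1).

| Ingredient | Anonymous (2026) | This paper |
|---|---|---|
| Density of smooth embeddings | cited | not used |
| Extension to a diffeomorphism | cited | not used |
| Factorization of diffeomorphisms | cited | not used |
| Dimension count for chords | proved | proved in the same way |
| Max–min density | Lipschitz approximation, cones, caps, and shells | one cut in a minimal counterexample |
| Coordinate updates | one per nonaffine factor | $k$ |
| Error control | moduli of continuity of the factors | a sum of $k$ errors |

**Relation to prior results.** *Generic projections.* Lemma 1 is the dimension count of Anonymous (2026, Lemma 7), written in coordinates. It is a piecewise affine form of the projection argument in Whitney's embedding theorem (see Hirsch, 1976). Puthawala et al. (2022, Theorem 5) used that argument to approximate continuous maps by injective ReLU networks for $k\ge 2d+1$, with no restriction on the width.

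*Max–min constructions.* Lemma 2 has the same content as the graph update of Anonymous (2026, Lemma 6), which rests on Hanin & Sellke (2017, Propositions 2 and 3). The layer in Step 1 of our proof comes from Hanin (2019). Clamping at an extreme point, as in Step 3, is the idea of Hanin & Sellke (2017, Proposition 4 and Lemma 5), and our closing case distinction is the cut lemma of Anonymous (2026, Appendix G). Both of those papers enlarge a ball by many small cuts of controlled size. We replace that process with a minimal compact set, a device borrowed from Ransford's (1984) proof of the Bishop–Stone–Weierstrass theorem. The view of neurons as registers follows Kidger & Lyons (2020).

*Other work.* Huang et al. (2026, Proposition 17) give a direct construction for $k>2d$ by discretizing a flow, but it has width $k+1$. Zhou et al. (2026) reach width $k$ for $k\ge 2d+1$ with residual networks. For ordinary ReLU networks some condition on $k$ is needed, since $W_{\mathrm{ReLU}}(d,k)>k$ when $d<k\le 2d$ (Kim et al., 2024).

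## 2 PRELIMINARIES

Fix $d,k\ge1$ and put $K=[0,1]^d$. A *$\sigma$-network* is a composition $A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$ with $L\ge1$, where the $A_j$ are affine and $\sigma$ is applied to each coordinate. Its *width* is the largest output dimension among $A_1,\dots,A_L$. We write $\mathrm{ReLU}(t)=\max\{t,0\}$.

For $u\in C(K,\mathbb{R}^n)$, let $\|u\|=\max_i\max_{x\in K}|u_i(x)|$. Thus $W_\sigma(d,k)$ is the least $m$ for which $\sigma$-networks of width at most $m$ are dense in $C(K,\mathbb{R}^k)$ under this norm. For vectors, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean.

Let $\mathcal N\subset C(K,\mathbb{R}^k)$ consist of the restrictions to $K$ of ReLU networks of width at most $k$. If $u\in\mathcal N$ and $A:\mathbb{R}^k\to\mathbb{R}^k$ is affine, then $A\circ u$ and $\mathrm{ReLU}\circ u$ belong to $\mathcal N$. Injectivity always refers to the domain $K$.

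## 3 EXACT MINIMUM WIDTH BY SHIFTING COORDINATES

This section proves (1). Lemma 1 frees one neuron, Lemma 2 fills it, and Theorem 3 alternates the two.

### 3.1 One neuron can be freed when $k\ge 2d+2$

**Lemma 1** (Discarding a coordinate)**.** *Let $k\ge 2d+2$ and let $u\in\mathcal N$ be injective. For almost every $a\in\mathbb{R}^{k-1}$, the map*

$$y_a=(u_2,\dots,u_k)+u_1a\ :\ K\to\mathbb{R}^{k-1}$$

*is injective.*

*Proof.* Each pattern of active neurons gives an affine formula for $u$. So there are finitely many affine maps $x\mapsto P_ix+b_i$ from $\mathbb{R}^d$ to $\mathbb{R}^k$ such that, at every point, $u$ agrees with one of them. Every difference $u(x)-u(x')$ then lies in one of the linear spaces

$$V_{ij}=\operatorname{im}P_i+\operatorname{im}P_j+\mathbb{R}(b_i-b_j),\qquad \dim V_{ij}\le 2d+1<k.$$

The vectors $(1,-a)$ span $\mathbb{R}^k$, so each set $\{a:(1,-a)\in V_{ij}\}$ is empty or a proper affine subspace of $\mathbb{R}^{k-1}$. Take $a$ outside these finitely many null sets. If $y_a(x)=y_a(x')$, then $u(x)-u(x')=t\,(1,-a)$ with $t=u_1(x)-u_1(x')$. The choice of $a$ forces $t=0$, so $u(x)=u(x')$ and $x=x'$. □

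### 3.2 One free neuron can approximate any function

**Lemma 2** (Writing a coordinate)**.** *Let $y:K\to\mathbb{R}^{k-1}$ be injective, with $(y,0)\in\mathcal N$. Then*

$$\mathcal G=\{g\in C(K,\mathbb{R}) : (y,g)\in\mathcal N\}$$

*is dense in $C(K,\mathbb{R})$.*

*Proof.* *Step 1: if $g\in\mathcal G$ and $\ell$ is an affine function of $y$, then $\max\{g,\ell\}$ and $\min\{g,\ell\}$ lie in $\mathcal G$.* Choose $c\in\mathbb{R}^{k-1}$ so that all coordinates of $y+c$ are nonnegative on $K$. One more hidden layer takes $(y,g)$ to $(y+c,\ \mathrm{ReLU}(g-\ell))$. From this, an affine map recovers $y$ and $\max\{g,\ell\}=\ell+\mathrm{ReLU}(g-\ell)$. For the minimum, use $\min\{g,\ell\}=\ell-\mathrm{ReLU}(\ell-g)$.

*Step 2: a minimal counterexample.* Fix $h\in C(K,\mathbb{R})$ and $\varepsilon>0$. Call a compact set $S\subset K$ *bad* if no $g\in\mathcal G$ satisfies $|g-h|<\varepsilon$ on $S$, and suppose that $K$ is bad. The intersection of a chain of bad sets is bad: if the open set $\{|g-h|<\varepsilon\}$ contained the intersection, then by compactness it would contain a member of the chain. Zorn's lemma therefore gives a bad set $S$ that is minimal under inclusion. It is nonempty, since $0\in\mathcal G$.

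*Step 3: one cut.* Choose $p\in S$ at which $|y|$ is largest. The function

$$\lambda(x)=2\langle y(p),\,y(p)-y(x)\rangle=|y(p)-y(x)|^2+|y(p)|^2-|y(x)|^2$$

is affine in $y$ and vanishes at $p$. Since $y$ is injective, it is positive on $S\setminus\{p\}$. In particular, it is bounded away from zero on the compact set $\{x\in S:|h(x)-h(p)|\ge\varepsilon\}$. A large positive multiple $\ell$ of $\lambda$ therefore satisfies

$$\ell\ge0\quad\text{and}\quad |h-h(p)|<\ell+\varepsilon\qquad\text{on } S. \tag{2}$$

The set $U=\{x\in K:|h(x)-h(p)|+\ell(x)<\varepsilon\}$ is open in $K$ and contains $p$. By the minimality of $S$, some $g\in\mathcal G$ satisfies $|g-h|<\varepsilon$ on $S\setminus U$. By Step 1, $\mathcal G$ also contains

$$\widehat g=\max\big\{h(p)-\ell,\ \min\{h(p)+\ell,\ g\}\big\}.$$

On $S\cap U$ we have $|\widehat g-h(p)|\le\ell$, so $|\widehat g-h|<\varepsilon$ by the definition of $U$. On $S\setminus U$, (2) and the choice of $g$ give

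$$h-\varepsilon<\min\{h(p)+\ell,\ g\}\le\widehat g\le\max\{h(p)-\ell,\ g\}<h+\varepsilon .$$

Hence $S$ is not bad, a contradiction. □

### 3.3 From one coordinate to all $k$

**Theorem 3** (Exact minimum width; Anonymous, 2026, Theorem 9)**.** *If $d\ge1$ and $k\ge 2d+2$, then $W_{\mathrm{ReLU}}(d,k)=k$.*

*Proof.* *Upper bound.* Fix $f\in C(K,\mathbb{R}^k)$ and $\varepsilon>0$. For $1\le j\le k$, define a shift on $C(K,\mathbb{R}^k)$ by

$$T_ju=(u_2,\dots,u_k,f_j).$$

Each $T_j$ is $1$-Lipschitz, and $T_k\cdots T_1u=f$ for every $u$.

We claim that if $u\in\mathcal N$ is injective, then some injective member of $\mathcal N$ lies within $\varepsilon$ of $T_ju$. By Lemma 1, choose $a$ such that $y_a$ is injective and $\|u_1a\|<\varepsilon$. The map $(y_a,0)$ is a linear image of $u$, so it belongs to $\mathcal N$. Lemma 2 gives $g$ with $(y_a,g)\in\mathcal N$ and $\|g-f_j\|<\varepsilon$. The map $(y_a,g)$ is injective because $y_a$ is, and $\|(y_a,g)-T_ju\|<\varepsilon$. This proves the claim.

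Start from $u^{(0)}(x)=(x,0,\dots,0)$. This map is injective, and it lies in $\mathcal N$ because it equals $\mathrm{ReLU}(x,0,\dots,0)$ on $K$. Applying the claim $k$ times gives injective $u^{(1)},\dots,u^{(k)}\in\mathcal N$ with $\|u^{(j)}-T_ju^{(j-1)}\|<\varepsilon$. By induction, $\|u^{(j)}-T_j\cdots T_1u^{(0)}\|<j\varepsilon$ for $1\le j\le k$. Thus $\|u^{(k)}-f\|<k\varepsilon$, and $\mathcal N$ is dense.

*Lower bound.* This is the usual rank argument, and it holds for any activation. Put $x^j=(j/k,0,\dots,0)$ for $0\le j\le k$, and define a continuous function on $C(K,\mathbb{R}^k)$ by

$$\Delta(F)=\det\big(F(x^1)-F(x^0),\ \dots,\ F(x^k)-F(x^0)\big).$$

A network of width less than $k$ has its image in an affine hyperplane. Hence $\Delta$ vanishes on all such networks and on their uniform limits. The map with coordinates $f_i(x)=\max\{0,\,1-|kx_1-i|\}$ has $\Delta(f)=1$, so it is not such a limit. □

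**Remark 4** (Other domains)**.** *The upper bound holds for every compact $K\subset\mathbb{R}^n$, $n\le k$, that is covered by finitely many affine subspaces of dimension at most $d$. In Lemma 1, compose the affine formulas with affine parametrizations of these subspaces by $\mathbb{R}^d$. In Theorem 3, write $u^{(0)}=\mathrm{ReLU}(u^{(0)}+c)-c$ for a vector $c$ with large entries. The case $n=k$ recovers Theorem 8 of Anonymous (2026), with any continuous map in place of the diffeomorphism.*

**Activations that emulate ReLU.** In the terminology of Anonymous (2026), a continuous $\sigma$ *emulates ReLU* if there are affine maps $\alpha_n,\beta_n:\mathbb{R}\to\mathbb{R}$ for which $\rho_n=\beta_n\circ\sigma\circ\alpha_n$ tends to ReLU locally uniformly. For GELU, SiLU, Mish, Softplus, ELU, and CELU, the difference $\sigma-\mathrm{ReLU}$ is bounded, so $\rho_n(t)=\sigma(nt)/n$ works. For ReLU6, take $\rho_n(t)=n\sigma(t/n)$. SELU, hard-tanh, and hard-sigmoid are affine rescalings of these examples. For completeness, we include the substitution argument of their Corollary 10.

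**Corollary 5** (Emulating activations)**.** *If $\sigma$ emulates ReLU and $k\ge2d+2$, then $W_\sigma(d,k)=k$.*

*Proof.* Replacing ReLU by $\rho_n$ throughout a fixed network gives a $\sigma$-network of the same width, since $\alpha_n$ and $\beta_n$ merge with the affine layers. If continuous maps $z_n$ converge to $z$ uniformly on $K$, then their coordinates stay in some interval $[-R,R]$, and

$$\|\rho_n\circ z_n-\mathrm{ReLU}\circ z\|\le\sup_{[-R,R]}|\rho_n-\mathrm{ReLU}|+\|z_n-z\|\longrightarrow0 .$$

By induction over the layers, the $\sigma$-networks converge uniformly on $K$ to the ReLU network. Theorem 3 now gives $W_\sigma(d,k)\le k$, and the lower bound in its proof applies to $\sigma$. □

## 4 LIMITATIONS AND CONCLUSION

Our proof of Lemma 2 is qualitative. Unlike the longer argument of Hanin & Sellke (2017), it does not count layers, and Theorem 3 comes with no bound on depth or weights.

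We do not settle the case $k=2d+1$. The first $k-1$ outputs of each approximating network constructed here already form an injective map. By Anonymous (2026, Proposition 11), maps with this property are not dense when $k=2d+1$, so that case needs a different construction.

For $k\ge 2d+2$, the exact width follows from two facts. After an arbitrarily small perturbation, $k-1$ neurons suffice to remember the input. While they do, the remaining neuron can approximate any continuous function of it.

## AI USE STATEMENT

The proofs and text of this paper were produced by an AI system.

## REPRODUCIBILITY STATEMENT

Sections 2 and 3 contain all definitions and proofs. The proofs have not been formalized in a proof assistant.
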